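\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tg}{\nabla^{\wedge}}

\title{Continuous Greedy Is Optimal for Non-monotone\\ DR-submodular Maximization on a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a non-negative, continuously differentiable DR-submodular function on the unit cube. Without monotonicity, stationary points can be arbitrarily bad, and algorithms have been redesigned in several ways to avoid them. Our first contribution is that on a box no redesign is needed. The classical continuous greedy algorithm for monotone functions, which raises each coordinate at unit speed while its partial derivative is positive, is a $1/2$-approximation. No algorithm with polynomially many value queries has a better constant ratio. We also show that the worst-case ratio of measured continuous greedy on a box, run for unit time, is exactly $2(e^{-1/2}-e^{-1})\approx 0.477$. Both results follow from a new inequality for the \emph{truncated gradient}, whose $i$-th entry is the $i$-th partial derivative evaluated after all coordinates are capped at $x_i$. Our second contribution applies this inequality to down-closed convex solvable constraints. We obtain the ratio $4/9$, offline up to an arbitrarily small additive error and online with square-root regret, while querying derivatives only at feasible points. The recent algorithms with ratio $4/9$ or more are allowed to query infeasible points.
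\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A set function is submodular if the marginal value of an element can only drop when other elements are added. The continuous counterpart is DR-submodularity: no partial derivative of $F:[0,1]^n\to\mathbb{R}$ grows when the argument grows \citep{Bian17a}. The multilinear extension of a submodular set function has this property, so results about such functions bear on both domains.

For monotone objectives the basic method is greedy. The discrete greedy algorithm achieves $1-1/e$ under a cardinality constraint \citep{NWF78}. The continuous greedy algorithm starts at the origin and always moves along the feasible vector that has the largest inner product with the gradient. It achieves $1-1/e$ under down-closed solvable constraints \citep{CCPV11}, and is also known as the Frank-Wolfe variant \citep{Bian17a}.

For non-monotone objectives, progress has come from changing the method. Without constraints, the sequence of results includes smoothed local search ($2/5$) \citep{FMV11}, simulated annealing ($0.41$) \citep{OV11}, and double greedy ($1/2$) \citep{BFNS15}. The last of these grows one solution from the bottom of the lattice while shrinking another from the top. \citet{NRW20} and \citet{BBK19} obtained $1/2$ for continuous DR-submodular functions on a box. A constant above $1/2$ requires exponentially many value queries, already for multilinear extensions \citep{FMV11,Von13}.

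Under down-closed convex constraints, the sequence includes restricted local search ($0.309$) \citep{CVZ14}, measured continuous greedy ($1/e$) \citep{FNS11,Bian17b}, its aided version ($0.385$) \citep{BF19}, and a guided version ($0.401$) \citep{BF24}. \citet{CDYXG23} carried the ratios $0.309$ and $0.385$ over to general DR-submodular functions. They also showed that stationary points, which are $1/2$-approximations in the monotone case \citep{HSK17}, can be arbitrarily bad without monotonicity. All of these algorithms move inside the feasible domain. Recent work allows gradient queries anywhere in the cube. In that model \citet{AL26a} obtained $4/9$, \citet{AD26} obtained $2\sqrt3-3$, and \citet{CGLSZ26} characterized the optimal ratio $\chi$, which lies between $2\sqrt3-3$ and $0.47044$. With feasible gradient queries, \citet{AL26b} went beyond $1/e$ in the online setting.

In the experiments of \citet{CDYXG23}, the plainest ascent method performed best, although its output has no guarantee as a stationary point. This contrast leads to two questions.
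\begin{itemize}
\item Does the path followed by a plain ascent method guarantee more than stationarity does? Can an algorithm designed for monotone functions be optimal for non-monotone ones?
\item Is it necessary to look outside the feasible domain in order to reach the ratio $4/9$?
\end{itemize}
We consider these questions for the problem
\begin{equation}\label{eq:prob}
\max_{\x\in\cP}F(\x),
\end{equation}
where $F:[0,1]^n\to\mathbb{R}_{\ge0}$ is continuously differentiable and DR-submodular, and $\cP\subseteq[0,1]^n$ is non-empty, compact, convex, down-closed and solvable. Solvable means that linear functions can be maximized over $\cP$. Derivative queries are answered exactly, and $\x^*$ denotes an optimal solution.

{\bf Contribution.} We answer the first question affirmatively when $\cP$ is a box, which after rescaling is $[0,1]^n$. There, continuous greedy raises all coordinates at unit speed and freezes each one when its partial derivative ceases to be positive. We prove that its output has value at least $F(\x^*)/2$ (Theorem~\ref{thm:greedy}). Hence every ascent method started from this output can only reach stationary points of at least this value. We also determine the exact worst-case ratio for every stopping time. In particular, measured continuous greedy has ratio exactly $2(e^{-1/2}-e^{-1})\approx0.477$ on a box, whereas its standard guarantee is $1/e$.

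The output of continuous greedy need not be stationary for the gradient. It is stationary for the \emph{truncated gradient}, defined by $\tg_iF(\x)=\partial_iF(\x\wedge x_i\one)$. Our main tool (Theorem~\ref{thm:main}) states that for all $\x,\y\in[0,1]^n$ and $\rho\in(0,1)$,
\[
F(\x)+\big\langle\tg F(\x),\,\rho^2\one+2\rho(1-\rho)\y-\x\big\rangle
\ \ge\ 2\rho(1-\rho)F(\y)+(1-\rho)^2F(\zero)+\rho^2F(\one).
\]
The right-hand side is the known refined guarantee of double greedy; see \citet[Theorem 2.5 of the arXiv version]{BF24} and the references there. What is new is the left-hand side, which uses one partial derivative per coordinate, each at a point below $\x$.

This one-sided form gives a negative answer to the second question. For every $\cP$ as above we obtain the ratio $4/9$ with feasible queries only, both offline and online (Theorem~\ref{thm:online}). We know of no earlier guarantee this large with feasible queries. We do not improve the ratios $2\sqrt3-3$ and $\chi$ of the unrestricted model. Table~\ref{tab:summary} places the results in context.

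\begin{table}[t]
\centering\small
\caption{Guarantees for non-monotone DR-submodular maximization, omitting arbitrarily small errors}
\label{tab:summary}
\begin{tabular}{lll}
Reference & Setting & Guarantee\\ \hline
Stationary points \citep{CDYXG23} & box & $0$\\
\citet{NRW20,BBK19} & box & $1/2$\\
Measured continuous greedy, \textbf{this work} & box & $0.477\ldots$ (exact)\\
Continuous greedy, \textbf{this work} & box & $1/2$ (exact)\\ \hline
\citet{FNS11,Bian17b} & down-closed & $1/e$\\
\citet{BF19,CDYXG23} & down-closed & $0.385$\\
\citet{BF24} & down-closed & $0.401$\\
\textbf{This work} & down-closed, queries in $\cP$ & $4/9$\\ \hline
\citet{AL26a} & down-closed, queries in $[0,1]^n$ & $4/9$\\
\citet{AD26} & down-closed, queries in $[0,1]^n$ & $2\sqrt3-3$\\
\citet{CGLSZ26} & down-closed, queries in $[0,1]^n$ & $\chi$\\ \hline
\end{tabular}
\end{table}

{\bf Applications.} The results apply to the following standard examples.
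\begin{itemize}
\item Multilinear extensions. Continuous greedy on the multilinear extension, followed by independent rounding, gives in expectation half the maximum of a non-negative submodular set function.
\item Quadratic programs with an entrywise non-positive Hessian. On the cube, the ratio $1/2$ needs only $F(\zero)+F(\one)\ge0$, and not non-negativity everywhere.
\item Allocation of a budget. When marginal returns can be measured only at allocations that respect the budget, Theorem~\ref{thm:online} still applies.
\end{itemize}

{\bf Organization.} Section~\ref{sec:prelim} collects notation and two known facts. Section~\ref{sec:stationary} proves the main inequality. Section~\ref{sec:greedy} analyzes continuous greedy and its discretization. Section~\ref{sec:downclosed} treats down-closed constraints, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

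Inequalities between vectors are coordinate-wise, and so are the minimum $\wedge$ and the maximum $\vee$. For a scalar $t$ we write $\x\wedge t$ for $\x\wedge t\one$. The indicator vector of $S\subseteq[n]$ is $\one_S$, the $i$-th unit vector is $\mathbf{e}_i$, and norms are Euclidean. Throughout, $F$ is continuously differentiable on $[0,1]^n$. Non-negativity is assumed only where it is stated.

\begin{definition}
The function $F$ is DR-submodular if $\nabla F(\x)\ge\nabla F(\y)$ whenever $\x\le\y$.
\end{definition}

This property is preserved by adding a linear function, by fixing some coordinates, and by composing with a linear map whose matrix is non-negative. It makes $F$ concave in each coordinate. Integrating the gradient along a segment gives the first fact.

\begin{lemma}[see \citealp{Bian17b}]\label{lem:concave}
If $F$ is DR-submodular and $\x\le\y$, then
\[
\langle\nabla F(\y),\y-\x\rangle\le F(\y)-F(\x)\le\langle\nabla F(\x),\y-\x\rangle .
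\]
\end{lemma}

The second fact is the comparison with the extension of \citet{Lov83}, in the case that we need.

\begin{lemma}\label{lem:lovasz}
Let $F$ be DR-submodular, $S\subseteq[n]$ and $0\le\beta\le\alpha\le1$. Let $\z\in[0,1]^n$ be random, with $\mathbb{E}z_i=\alpha$ for $i\in S$ and $\mathbb{E}z_i=\beta$ for $i\notin S$. Then
\[
\mathbb{E}F(\z)\ge(\alpha-\beta)F(\one_S)+(1-\alpha)F(\zero)+\beta F(\one).
\]
\end{lemma}
\begin{proof}
Number the coordinates so that $S$ comes first, and build $\z$ from $\zero$ one coordinate at a time. By DR-submodularity, step $i$ gains at least $F(\one_{[i-1]}+z_i\mathbf{e}_i)-F(\one_{[i-1]})$. Concavity in coordinate $i$ then gives
\[
F(\z)\ge F(\zero)+\sum_{i=1}^n z_i\big[F(\one_{[i]})-F(\one_{[i-1]})\big].
\]
After taking expectations, the sums over $S$ and over its complement telescope.
\end{proof}

\begin{definition}
The \emph{truncated gradient} $\tg F(\x)$ has entries $\tg_iF(\x)=\partial_iF(\x\wedge x_i)$. A point $\x$ of a set $\mathcal{X}$ is \emph{stationary} for a vector field $\g$ on $\mathcal{X}$ if $\langle\g(\x),\y-\x\rangle\le0$ for all $\y\in\mathcal{X}$.
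\end{definition}

\section{Performance of Stationary Points}\label{sec:stationary}

We first check that bad stationary points of the gradient can be reached from the origin. We then turn to the truncated gradient.

\subsection{Negative Result for Gradient Ascent}

\begin{example}
Fix $\varepsilon\in(0,1)$ and an integer $k\ge4/\varepsilon^2$. On $[0,1]^{k+1}$ let
\[
F(\x)=(1-x_0)\,\bar x+\varepsilon x_0,\qquad \bar x=\frac1k\sum_{i=1}^kx_i .
\]
This function is non-negative and DR-submodular, and its maximum is $1$. Along the gradient flow from the origin, $\bar x$ grows at rate at most $1/k$ and $x_0$ grows at rate $\varepsilon-\bar x$. Up to time $2/\varepsilon$ we have $\bar x\le\varepsilon/2$, so $x_0$ reaches $1$ by then. At that point $\partial_0F>0$ and all other partial derivatives vanish. The projected flow therefore stops at a stationary point of value $\varepsilon$.
\end{example}

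The failure comes from one harmful coordinate outrunning the others. The truncated gradient describes trajectories on which all moving coordinates keep level.

\subsection{Stationary Points of the Truncated Gradient}

We aim to bound $F(\x)$ from below by the expected value of a random point whose coordinates have large means on a prescribed set $U$ and small means on its complement $V$. Lemma~\ref{lem:lovasz} will then finish the proof.

The first lemma contains the main idea. Fix a partition $[n]=U\cup V$ and a point $\w\in[0,1]^n$ with $w_1\le\dots\le w_n$. For $j\in V$ and $0\le h<w_j$, define
\[
\q_j(h)_k=\begin{cases}
w_k\wedge w_j & k\in U,\\
w_k & k\in V,\ k<j,\\
h & k\in V,\ k\ge j,
\end{cases}
\qquad\quad \q_j^+(h)=\q_j(h)+(w_j-h)\mathbf{e}_j .
\]
For $T\subseteq U$, define the slope
\begin{equation}\label{eq:slope}
\varphi_j(T,h)=\frac{F(\q_j^+(h)\vee\one_T)-F(\q_j(h)\vee\one_T)}{w_j-h}.
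\end{equation}
It is the average of $\partial_jF$ over a segment whose two endpoints are non-decreasing in $T$ and in $h$. Moreover $\q_j^+(h)\le\w\wedge w_j$. Hence, for DR-submodular $F$,
\begin{equation}\label{eq:slopefacts}
\varphi_j(T,h)\text{ is non-increasing in $T$ and in $h$},\qquad\text{and}\qquad \varphi_j(\emptyset,h)\ge\tg_jF(\w).
\end{equation}

\begin{lemma}\label{lem:raise}
Let $F$ be DR-submodular and $R\subseteq U$. Suppose that $\tg_iF(\w)\le0$ for $i\in R$ and $\tg_jF(\w)\ge0$ for $j\in V$. Put $R^\sigma=\{i\in R:w_i\le\sigma\}$. Then for every $s\in[0,1]$,
\[
F(\w)\ge F(\w\vee\one_R)-\sum_{j\in V:\,w_j>s}\ \int_s^{w_j}\varphi_j(R^\sigma,0)\,d\sigma .
\]
\end{lemma}
\begin{proof}
A subscript $>i$ or $\ge i$ restricts a set to the indices in that range. For $i\in R$ and a point $\z$ with $z_i=w_i$, let $\Delta_i(\z)=F(\z)-F(\z\vee\mathbf{e}_i)$. This is the loss from raising coordinate $i$ to $1$. By DR-submodularity, $\Delta_i$ is non-decreasing in the other coordinates. By Lemma~\ref{lem:concave} and the hypothesis, $\Delta_i(\w\wedge w_i)\ge0$. Raising the coordinates of $R$ in decreasing order of index gives
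\begin{equation}\label{eq:losses}
F(\w)-F(\w\vee\one_R)=\sum_{i\in R}\Delta_i(\w\vee\one_{R_{>i}}).
\end{equation}

Fix $i\in R$ and $\theta\in[0,1]$. For each $j\in V$ with $w_j>w_i$, let
\[
\sigma_j=w_i+\theta(w_j-w_i),\qquad T_j=R^{\sigma_j}_{>i}.
\]
The sets $T_j$ grow with $j$. Also $\q_j^+(w_i)\le\q_{j'}(w_i)$ for any two such indices $j<j'$. So the points $\q_j(w_i)\vee\one_{T_j}$ and $\q_j^+(w_i)\vee\one_{T_j}$, listed in increasing order of $j$, form a non-decreasing chain. The chain lies between $\w\wedge w_i$ and $\w\vee\one_{R_{>i}}$, and its $i$-th coordinate is always $w_i$. Therefore
\begin{align*}
\Delta_i(\w\vee\one_{R_{>i}})
&\ge\sum_{j\in V:\,w_j>w_i}\big[\Delta_i(\q_j^+(w_i)\vee\one_{T_j})-\Delta_i(\q_j(w_i)\vee\one_{T_j})\big]\\
&=\sum_{j\in V:\,w_j>w_i}(w_j-w_i)\big[\varphi_j(R^{\sigma_j}_{>i},w_i)-\varphi_j(R^{\sigma_j}_{\ge i},w_i)\big].
\end{align*}
Integrate over $\theta\in[0,1]$. In the $j$-th term, the substitution $\sigma=\sigma_j$ absorbs the factor $w_j-w_i$ and gives an integral over $[w_i,w_j]$. Summing over $i$ and using \eqref{eq:losses}, we get
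\begin{equation}\label{eq:Q}
F(\w)-F(\w\vee\one_R)\ge\sum_{j\in V}\int_0^{w_j}Q_j(\sigma)\,d\sigma,
\end{equation}
where, for $\sigma<w_j$,
\[
Q_j(\sigma)=\sum_{i\in R^\sigma}\big[\varphi_j(R^\sigma_{>i},w_i)-\varphi_j(R^\sigma_{\ge i},w_i)\big].
\]

Each bracket is non-negative by \eqref{eq:slopefacts}, so $Q_j(\sigma)\ge0$. We claim that also
\begin{equation}\label{eq:Qlower}
Q_j(\sigma)\ge-\varphi_j(R^\sigma,0).
\end{equation}
If $R^\sigma$ is empty, this holds because $\varphi_j(\emptyset,0)\ge0$. Otherwise let $R^\sigma=\{i_1<\dots<i_p\}$. For $a<p$ we have $R^\sigma_{>i_a}=R^\sigma_{\ge i_{a+1}}$ and $w_{i_a}\le w_{i_{a+1}}$, so \eqref{eq:slopefacts} gives
\[
\varphi_j(R^\sigma_{>i_a},w_{i_a})\ge\varphi_j(R^\sigma_{\ge i_{a+1}},w_{i_{a+1}}).
\]
The sum thus telescopes to $Q_j(\sigma)\ge\varphi_j(\emptyset,w_{i_p})-\varphi_j(R^\sigma,w_{i_1})$, and \eqref{eq:slopefacts} yields \eqref{eq:Qlower}. To finish, use $Q_j(\sigma)\ge0$ for $\sigma\le s$ and \eqref{eq:Qlower} for $\sigma>s$ in \eqref{eq:Q}.
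\end{proof}

For the next three lemmas, $F$ is DR-submodular, $\x$ satisfies $x_1\le\dots\le x_n$ and
\begin{equation}\label{eq:zero}
\tg F(\x)=\zero,
\end{equation}
and $s=\rho^2$ for some $\rho\in(0,1)$. Let $U_t=\{i\in U:x_i\le t\}$ and $V_t=\{j\in V:x_j\le t\}$. We use three curves, whose coordinates are as follows.
\[
\begin{array}{c|cccc}
 & k\in U_t & k\in U\setminus U_t & k\in V_t & k\in V\setminus V_t\\ \hline
\mathbf{a}(t) & 1 & 1 & x_k & 0\\
\mathbf{b}(t) & 1 & t & x_k & 0\\
\mathbf{c}(t) & 1 & t & x_k & t
\end{array}
\]
Write $A(t)$, $B(t)$, $C(t)$ for the values of $F$ on these curves. Note that $A(1)=C(1)$. For $t<1$ put
\[
H(t)=\frac{A(t)-B(t)}{1-t},
\]
which is bounded because $\nabla F$ is bounded.

We now choose the set $R$ of Lemma~\ref{lem:raise} at random, in such a way that all the slopes cancel.

\begin{lemma}\label{lem:early}
For every $m\in[s,1]$,
\[
F(\x\wedge m)\ge\frac sm\,C(m)+\int_s^m\frac{s}{t^2}B(t)\,dt+\int_s^m\Big(1-\frac st\Big)H(t)\,dt .
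\]
\end{lemma}
\begin{proof}
Let $\w=\x\wedge m$ and $r\in[s,m]$. For $i\in U_r$ we have $\w\wedge w_i=\x\wedge x_i$, and for every $j$ we have $\w\wedge w_j\le\x\wedge x_j$. By \eqref{eq:zero}, Lemma~\ref{lem:raise} applies with $R=U_r$. Writing $\psi_j(\sigma)=\varphi_j(U_\sigma,0)$, we obtain
\begin{equation}\label{eq:early1}
F(\w)\ge F(\w\vee\one_{U_r})-\sum_{j\in V:\,w_j>s}\ \int_s^{w_j}\psi_j(r\wedge\sigma)\,d\sigma .
\end{equation}
For $r=m$, the first term on the right is $C(m)$.

For $r<m$, we travel from $\mathbf{b}(r)$ to $\w\vee\one_{U_r}$ as a parameter $t$ runs from $r$ to $m$. Each coordinate $i\in U\setminus U_r$ equals $x_i\wedge t$. Each $j\in V$ with $w_j>r$ jumps from $0$ to $w_j$ at time $t=w_j$, and simultaneous jumps are made in order of index. By \eqref{eq:slope}, the jump of $j$ changes $F$ by $w_j\psi_j(r)$. Between jumps the current point lies below $\mathbf{b}(t)$. So for all but finitely many $t$, the value of $F$ changes at a rate of at least
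\[
\sum_{i\in U\setminus U_t}\partial_iF(\mathbf{b}(t))\ge H(t),
\]
where the inequality is Lemma~\ref{lem:concave}. Hence
\begin{equation}\label{eq:early2}
F(\w\vee\one_{U_r})\ge B(r)+\int_r^mH(t)\,dt+\sum_{j\in V:\,w_j>r}w_j\psi_j(r)\qquad(s\le r<m).
\end{equation}

Now let $r$ have density $s/r^2$ on $[s,m)$ and an atom of mass $s/m$ at $m$. Then $\Pr[r>\sigma]=s/\sigma$ for $\sigma\in[s,m)$. For $s<w_j\le m$, separating the cases $r>\sigma$ and $r\le\sigma$ gives
\begin{align*}
\mathbb{E}\int_s^{w_j}\psi_j(r\wedge\sigma)\,d\sigma
&=\int_s^{w_j}\psi_j(\sigma)\,\frac s\sigma\,d\sigma+\int_s^{w_j}(w_j-r)\,\psi_j(r)\,\frac{s}{r^2}\,dr\\
&=\int_s^{w_j}w_j\,\psi_j(r)\,\frac{s}{r^2}\,dr .
\end{align*}
This is exactly the expected contribution of $j$ to \eqref{eq:early2}. So when we substitute \eqref{eq:early2} into \eqref{eq:early1} and take expectations, all terms with $\psi_j$ cancel. The remaining terms are those of the statement, since $\Pr[r\le t]=1-s/t$ for $t<m$.
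\end{proof}

Above the level $m$ a simpler estimate is enough.

\begin{lemma}\label{lem:late}
For every $m\in[s,1]$,
\[
F(\x)-F(\x\wedge m)+\frac sm\,C(m)\ge sA(1)+\int_m^1\frac{s}{t^2}B(t)\,dt .
\]
\end{lemma}
\begin{proof}
Let $X(t)=F(\x\wedge t)$, and let $t\in(m,1)$ differ from all $x_k$. Then $X'(t)=\sum_{k:x_k>t}\partial_kF(\x\wedge t)$. Each term is non-negative, by \eqref{eq:zero} and $\x\wedge t\le\x\wedge x_k$. Since $\mathbf{c}(t)\ge\x\wedge t$, it follows that $\sum_{i\in U\setminus U_t}\partial_iF(\mathbf{c}(t))\le X'(t)$. Lemma~\ref{lem:concave}, applied to $\mathbf{b}(t)\le\mathbf{c}(t)$, gives $\sum_{j\in V\setminus V_t}\partial_jF(\mathbf{c}(t))\le(C(t)-B(t))/t$. These two sums add up to $C'(t)$. Hence
\[
\frac{d}{dt}\Big(\frac st\,C(t)\Big)\le\frac st\,X'(t)-\frac{s}{t^2}B(t)\le X'(t)-\frac{s}{t^2}B(t).
\]
The function $C$ is right-continuous. It jumps only at times $t=x_i$ with $i\in U$, when coordinate $i$ is raised from a point above $\x\wedge x_i$. By \eqref{eq:zero} these jumps are non-positive. Integrating over $[m,1]$ and using $C(1)=A(1)$ proves the lemma.
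\end{proof}

\begin{lemma}\label{lem:random}
There are numbers $\ell_k\le\rho^2$ and $u_k\ge2\rho-\rho^2$, depending only on $x_k$ and $\rho$, with the following property. For every partition $[n]=U\cup V$ there is a random point $\z\in[0,1]^n$ with
\[
F(\x)\ge\mathbb{E}F(\z),\qquad \mathbb{E}z_i=u_i\ \ (i\in U),\qquad \mathbb{E}z_j=\ell_j\ \ (j\in V).
\]
\end{lemma}
\begin{proof}
Adding Lemmas~\ref{lem:early} and \ref{lem:late} gives, for every $m\in[s,1]$,
\[
F(\x)\ge sA(1)+\int_s^1\frac{s}{t^2}B(t)\,dt+\int_s^m\Big(1-\frac st\Big)H(t)\,dt .
\]
The function $t\mapsto\frac{s(1-t)}{t(t-s)}$ decreases from $1$ to $0$ on $[\rho,1]$. Choose $m\in[\rho,1]$ at random so that $\Pr[m>t]$ equals this function there. Taking expectations,
\begin{equation}\label{eq:mixture}
F(\x)\ge sA(1)+\int_s^1\Big[\omega(t)A(t)+\Big(\frac{s}{t^2}-\omega(t)\Big)B(t)\Big]dt,
\qquad
\omega(t)=\begin{cases}\dfrac{t-s}{t(1-t)} & t\le\rho,\\[8pt] s/t^2 & t>\rho.\end{cases}
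\end{equation}
For $s\le t\le\rho$ we have $(1-t)\big(s/t^2-\omega(t)\big)=s/t^2-1\ge0$. So all weights in \eqref{eq:mixture} are non-negative, and they total $s+\int_s^1st^{-2}\,dt=1$. The right-hand side is therefore $\mathbb{E}F(\z)$ for a random point $\z$ on the curves $\mathbf{a}$ and $\mathbf{b}$.

For $j\in V$, the coordinate $z_j$ equals $x_j$ if the curve parameter is at least $x_j$, and $0$ otherwise. This event has probability $1$ if $x_j\le s$ and $s/x_j$ if $x_j>s$. So $\mathbb{E}z_j=\min\{x_j,s\}=:\ell_j$.

For $i\in U$, the coordinate $z_i$ differs from $1$ only at the points $\mathbf{b}(t)$ with $t<x_i$, where it equals $t$. So $u_i:=\mathbb{E}z_i$ satisfies
\[
1-u_i=\int_{[s,\rho]\cap[0,x_i)}\Big(\frac{s}{t^2}-1\Big)dt\le\int_s^\rho\Big(\frac{s}{t^2}-1\Big)dt=(1-\rho)^2 .\qedhere
\]
\end{proof}

We can now remove the assumption \eqref{eq:zero} and prove the main inequality.

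\begin{theorem}\label{thm:main}
Let $F:[0,1]^n\to\mathbb{R}$ be continuously differentiable and DR-submodular. For all $\x,\y\in[0,1]^n$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:main}
F(\x)+\big\langle\tg F(\x),\,\rho^2\one+2\rho(1-\rho)\y-\x\big\rangle
\ge2\rho(1-\rho)F(\y)+(1-\rho)^2F(\zero)+\rho^2F(\one).
\end{equation}
\end{theorem}
\begin{proof}
Both sides are linear in $F$, and they agree when $F$ is a linear function. We may therefore subtract $\langle\tg F(\x),\cdot\rangle$ from $F$ and assume \eqref{eq:zero}. We may also renumber the coordinates so that $\x$ is sorted.

First let $\y=\one_S$. For each $k$, the target value $\rho^2+2\rho(1-\rho)y_k$ lies in the interval $[\ell_k,u_k]$ of Lemma~\ref{lem:random}. Write it as $p_ku_k+(1-p_k)\ell_k$ with $p_k\in[0,1]$. Put each $k$ into $U$ independently with probability $p_k$, and then draw $\z$ as in that lemma. We have $F(\x)\ge\mathbb{E}F(\z)$. The mean of $z_k$ is $2\rho-\rho^2$ for $k\in S$ and $\rho^2$ for $k\notin S$. Lemma~\ref{lem:lovasz} now gives \eqref{eq:main}.

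For general $\y$, define a DR-submodular function on $[0,1]^{2n}$ by
\[
\widetilde F(\z,\z')=F\Big(\big(y_kz_k+(1-y_k)z'_k\big)_{k\in[n]}\Big).
\]
At $(\x,\x)$, its value is $F(\x)$. The entries of its truncated gradient there are $y_k\tg_kF(\x)$ and $(1-y_k)\tg_kF(\x)$, so they vanish. Its values at $(\one,\zero)$, $(\zero,\zero)$ and $(\one,\one)$ are $F(\y)$, $F(\zero)$ and $F(\one)$. The first case, applied to $\widetilde F$, completes the proof.
\end{proof}

For $m\in(0,1]$ define
\[
\kappa(m)=\begin{cases}2\sqrt{1-m}-2(1-m) & m\le3/4,\\ 1/2 & m\ge3/4.\end{cases}
\]

\begin{corollary}\label{cor:stationary}
Let $F$ be non-negative and DR-submodular on $[0,1]^n$. If $\x$ is stationary for $\tg F$ on the reduced domain $[0,m]^n$, then $F(\x)\ge\kappa(m)\max_{[0,1]^n}F$. In particular, every stationary point of $\tg F$ on $[0,1]^n$ is a $1/2$-approximation.
\end{corollary}
\begin{proof}
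Take $\rho=\min\{1/2,\,1-\sqrt{1-m}\}$. Then $2\rho-\rho^2\le m$, so $\rho^2\one+2\rho(1-\rho)\y\in[0,m]^n$ for all $\y\in[0,1]^n$. The inner product in \eqref{eq:main} is therefore non-positive, and $2\rho(1-\rho)=\kappa(m)$.
\end{proof}

\section{Continuous Greedy on a Box}\label{sec:greedy}

In this section $\cP=[0,1]^n$. The direction in Algorithm~\ref{alg:greedy} maximizes $\langle\nabla F(\x(t)),\mathbf{v}\rangle$ over $\cP$. So this is the usual continuous greedy algorithm, with ties resolved by not moving a coordinate whose partial derivative is zero.

\begin{algorithm}
\caption{Continuous greedy on $[0,1]^n$}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\x(0)=\zero$
\FOR{$t\in[0,1]$}
\STATE $v_i(t)=1$ if $\partial_iF(\x(t))>0$, and $v_i(t)=0$ otherwise
\STATE $\frac{d\x(t)}{dt}=\mathbf{v}(t)$
\ENDFOR
\RETURN $\x(1)$
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Ratio}

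The trajectory is non-decreasing, so the gradient along it is non-increasing and a coordinate that stops never restarts. The trajectory is thus well defined and piecewise linear, and $\x(t)=\x(m)\wedge t$ for $t\le m$.

\begin{lemma}\label{lem:greedystationary}
For every $m\in(0,1]$, the point $\x(m)$ is stationary for $\tg F$ on $[0,m]^n$.
\end{lemma}
\begin{proof}
Let $t=x_i(m)$, so that $\tg_iF(\x(m))=\partial_iF(\x(t))$. If $t<m$, coordinate $i$ stops at time $t$, and this derivative is at most $0$. If $t>0$, the derivative is positive at all earlier times, so by continuity it is at least $0$ at time $t$. These are the stationarity conditions on $[0,m]^n$.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let $F:[0,1]^n\to\mathbb{R}$ be continuously differentiable and DR-submodular, with maximizer $\x^*$. The output of Algorithm~\ref{alg:greedy} satisfies
\begin{equation}\label{eq:greedy}
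F(\x(1))\ge\tfrac12F(\x^*)+\tfrac14F(\zero)+\tfrac14F(\one).
\end{equation}
If $F$ is non-negative, then $F(\x(m))\ge\kappa(m)F(\x^*)$ for every $m\in(0,1]$. For each $m$, the constant $\kappa(m)$ cannot be increased.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:greedystationary}, using Theorem~\ref{thm:main} with $\rho=1/2$ for \eqref{eq:greedy} and Corollary~\ref{cor:stationary} for the second claim.

For tightness, let $\rho=\min\{1/2,\,1-\sqrt{1-m}\}$, so that $\rho\le m$, and let
\[
F(x_1,x_2)=(1-\rho)\,x_1(1-x_2)+\rho\,x_2(1-x_1).
\]
Its maximum is $1-\rho$, and its gradient is $(1-\rho-x_2,\ \rho-x_1)$. Both coordinates rise to $\rho$, where the second one stops. If $\rho=1/2$, the first stops too, and the ratio is $1/2$. Otherwise the first continues to $m=2\rho-\rho^2$. The value is then $\rho^2+(1-2\rho)m=2\rho(1-\rho)^2$, and the ratio is $2\rho(1-\rho)=\kappa(m)$.
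\end{proof}

On the cube, measured continuous greedy \citep{FNS11} and the non-monotone Frank-Wolfe variant \citep{Bian17b} both follow $dx_i/dt=(1-x_i)v_i$ for unit time. We use the same tie rule for $\mathbf{v}$. At time $t$ all moving coordinates equal $1-e^{-t}$. So these algorithms trace the trajectory of Algorithm~\ref{alg:greedy} more slowly and output $\x(1-1/e)$.

\begin{corollary}
For non-negative, continuously differentiable DR-submodular functions on $[0,1]^n$, the worst-case ratio of measured continuous greedy, run for unit time, is exactly $\kappa(1-1/e)=2(e^{-1/2}-e^{-1})$.
\end{corollary}

\subsection{Discretization}

The $N$-step version of Algorithm~\ref{alg:greedy} starts at $\x^0=\zero$ and sets $\x^{k+1}=\x^k+\mathbf{v}^k/N$, where $\mathbf{v}^k$ is the indicator of the positive entries of $\nabla F(\x^k)$. It uses $N$ gradients.

\begin{theorem}
If $F$ is non-negative and DR-submodular on $[0,1]^n$ and $\nabla F$ is $L$-Lipschitz, then $F(\x^N)\ge\frac12F(\x^*)-Ln/\sqrt N$.
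\end{theorem}
\begin{proof}
Write $\x=\x^N$. As before, $\x^k=\x\wedge(k/N)$. Let $S_k=\{i:x_i=k/N\}$. For $i\in S_k$, put $\delta_i=\partial_iF(\x^{k-1})-\partial_iF(\x^k)\ge0$ if $k\ge1$, and $\delta_i=0$ if $k=0$. We have $\tg_iF(\x)=\partial_iF(\x^k)$. This number is at most $0$ if $k<N$, and at least $-\delta_i$ if $k>0$. Hence $\tg_iF(\x)\,(z-x_i)\le\delta_i$ for all $z\in[0,1]$, and Theorem~\ref{thm:main} gives $F(\x)\ge\frac12F(\x^*)-\sum_i\delta_i$. Since $\|\x^k-\x^{k-1}\|\le\sqrt n/N$, two applications of the Cauchy--Schwarz inequality give
\[
\sum_{i=1}^n\delta_i\le\sum_{k=1}^N\sqrt{|S_k|}\;\frac{L\sqrt n}{N}\le\frac{Ln}{\sqrt N}.\qedhere
\]
\end{proof}

\subsection{Discussions}

\citet{CDYXG23} asked whether the continuous domain allows more than the discrete one. For greedy algorithms it does. The discrete analogue of Algorithm~\ref{alg:greedy} scans the elements in uniformly random order and accepts those with positive marginal value. It is not a $1/2$-approximation.

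\begin{example}
Take disjoint sets $I$, $K$ and $J_i$ $(i\in I)$, each of size $N$. For all $i\in I$, $k\in K$ and $j\in J_i$, draw an arc $i\to k$ of weight $2$, an arc $k\to i$ of weight $3$, and an arc $i\to j$ of weight $5$. Let $f(S)$ be the weight of the arcs leaving $S$, plus $N^{-3}|S\cap\bigcup_iJ_i|$. This function is non-negative and submodular, and $f(I)=7N^2$.

Generate the order by independent uniform arrival times in $[0,1]$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each of the $N+2$ groups has $tN+o(N)$ arrivals by time $t$, uniformly in $t$. The marginal values of $k\in K$ and $i\in I$ are
\[
3N-5|S\cap I|\qquad\text{and}\qquad 7N-5|S\cap K|-5|S\cap J_i|,
\]
and every element of $J_i$ that arrives before $i$ is accepted. So, up to $o(1)$, elements of $K$ are accepted until time $3/5$ and elements of $I$ until time $4/5$. The final value divided by $N^2$ tends to
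\[
\int_0^{3/5}(3-5t)\,dt+\int_0^{3/5}(7-10t)\,dt+\int_{3/5}^{4/5}(4-5t)\,dt=\frac{17}{5}.
\]
The expected ratio is at most $17/35+o(1)$, which is below $1/2$ for large $N$.
\end{example}

\section{Down-closed Convex Constraints}\label{sec:downclosed}

We now return to a general $\cP$. Following \citet{PA24}, \citet{AL26a} and \citet{AD26}, we look for an inequality that bounds $F(\y)$ by the value of a feasible point plus a term that is affine in $\y$. Online linear optimization then controls the affine term. Our additional requirement is that all derivatives be taken at feasible points.

\subsection{A Comparison Inequality with Feasible Queries}

Define $\pi(a)=\min\{a,(1+4a)/9\}$, and apply $\pi$ to vectors coordinate-wise. Note that $\pi(a)=a$ exactly when $a\le1/5$. Given $\x$, number the coordinates so that $x_1\le\dots\le x_n$, and let $q$ be the number of coordinates that are at most $1/5$. Define
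\begin{equation}\label{eq:field}
g_i(\x)=\begin{cases}
\partial_iF(x_1,\dots,x_i,0,\dots,0) & i\le q,\\
\tg_iF(\pi(\x)) & i>q.
\end{cases}
\end{equation}
The point $\pi(\x)$ and all the points queried in \eqref{eq:field} lie between $\zero$ and $\x$. They are therefore feasible whenever $\x$ is.

\begin{lemma}\label{lem:comparison}
If $F$ is non-negative and DR-submodular on $[0,1]^n$, then for all $\x,\y\in[0,1]^n$,
\[
F(\pi(\x))+\tfrac49\langle\g(\x),\y-\x\rangle\ge\tfrac49F(\y).
\]
\end{lemma}
\begin{proof}
As in the analysis of double greedy, we use a potential built from a bottom point, a top point and a hybrid with $\y$. Write $F(\x_{\le k},\z_{>k})$ for the value at the point that agrees with $\x$ on the first $k$ coordinates and with $\z$ on the others. Let $\beta_0=0$ and $\beta_k=x_k/(1-x_k)$ for $1\le k\le q$, so that $0=\beta_0\le\dots\le\beta_q\le1/4$. Define
\[
E_k=F(\x_{\le k},\y_{>k})+F(\x_{\le k},\zero_{>k})+\beta_kF(\x_{\le k},\one_{>k}).
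\]

Fix the first $q$ coordinates at $\x_{\le q}$. Apply Theorem~\ref{thm:main} with $\rho=1/3$ to the resulting function of the other coordinates, at the point $\pi(\x)_{>q}$. These coordinates exceed $1/5$, so truncating at one of them leaves the fixed coordinates unchanged. The truncated gradient is thus $\g(\x)_{>q}$. Also $\frac19+\frac49y_i-\pi(x_i)=\frac49(y_i-x_i)$ for $i>q$. Hence
\begin{align}
F(\pi(\x))+\tfrac49\sum_{i>q}g_i(\x)(y_i-x_i)
&\ge\tfrac49\Big[F(\x_{\le q},\y_{>q})+F(\x_{\le q},\zero_{>q})+\tfrac14F(\x_{\le q},\one_{>q})\Big]\notag\\
&\ge\tfrac49E_q .\label{eq:large}
\end{align}
If $q=n$, the first inequality is an identity.

Next fix $1\le k\le q$ and put $a=x_k$. Let $f_0$, $f_y$, $f_1$ be $F$ as a function of coordinate $k$, with the earlier coordinates at $\x$ and the later ones at $\zero$, $\y$, $\one$ respectively. These three functions are concave, and $g_k(\x)=f_0'(a)\ge f_y'(a)\ge f_1'(a)$. Therefore
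\begin{align*}
f_y(y_k)-f_y(a)&\le(y_k-a)f_y'(a),\\
\beta_k\big(f_1(1)-f_1(a)\big)&\le a f_1'(a)\le a f_y'(a),\\
f_0(0)-f_0(a)&\le-a\,g_k(\x).
\end{align*}
The right-hand sides add up to $y_kf_y'(a)-a\,g_k(\x)\le(y_k-x_k)g_k(\x)$. Using $\beta_k\ge\beta_{k-1}$ and $f_1(1)\ge0$, we get
\[
E_k+g_k(\x)(y_k-x_k)\ge f_y(y_k)+f_0(0)+\beta_kf_1(1)\ge E_{k-1}.
\]
Sum this over $k\le q$ and combine with \eqref{eq:large}. Since $E_0=F(\y)+F(\zero)\ge F(\y)$, the lemma follows.
\end{proof}

In particular, if $\x$ is stationary for $\g$ on $\cP$, then $\pi(\x)$ is a $4/9$-approximation. This is tight. For $F=x_1+x_2-2x_1x_2$ under the constraint $x_1+x_2\le1$, the point $\x=(1/2,1/2)$ is stationary for $\g$, and $F(\pi(\x))=4/9$ while the optimum is $1$.

\subsection{The Algorithm}

We state the algorithm for a sequence of objectives $F_1,\dots,F_N$, where $F_t$ can be queried only after the point of round $t$ has been played. The offline problem is the case $F_t=F$. Let $D>0$ bound the diameter of $\cP$, and let $G>0$ bound $\|\nabla F_t\|$ on $\cP$.

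\begin{algorithm}
\caption{Ascent with feasible queries}\label{alg:online}
\begin{algorithmic}[1]
\STATE $\x^1=\zero$, \ $\eta=D/(G\sqrt N)$
\FOR{$t=1$ to $N$}
\STATE play $\pi(\x^t)$
\STATE compute $\g^t=\g(\x^t)$ from $F_t$ by \eqref{eq:field}
\STATE choose $\x^{t+1}\in\cP$ within distance $D/N$ of the projection of $\x^t+\eta\g^t$ onto $\cP$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 5 needs only linear optimization over $\cP$. For any $\z$, running $K$ Frank-Wolfe steps on the function $\frac12\|\cdot-\z\|^2$ leaves an error of at most $2D^2/(K+2)$ \citep[Theorem 1]{Jag13}. By strong convexity, the result is within $2D/\sqrt K$ of the projection of $\z$. So $K=4N^2$ steps suffice.

\begin{theorem}\label{thm:online}
Let $\cP\subseteq[0,1]^n$ be non-empty, compact, convex, down-closed and solvable. Let $F_1,\dots,F_N$ be non-negative, continuously differentiable and DR-submodular on $[0,1]^n$. In each round, Algorithm~\ref{alg:online} plays a point of $\cP$ and queries $n$ partial derivatives, all at points of $\cP$. For every $\y\in\cP$,
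\[
\sum_{t=1}^NF_t(\pi(\x^t))\ge\frac49\sum_{t=1}^NF_t(\y)-\frac{10}{9}DG\sqrt N .
\]
In particular, for problem \eqref{eq:prob}, the best of the points played in $N=O(D^2G^2/\varepsilon^2)$ rounds has value at least $\frac49F(\x^*)-\varepsilon$.
\end{theorem}
\begin{proof}
Feasibility follows from down-closedness. Each $g^t_i$ lies between $\partial_iF_t(\x^t)$ and $\partial_iF_t(\zero)$, so $\|\g^t\|^2\le2G^2$. We now follow the argument of \citet{Zin03}. Replacing the exact projection by $\x^{t+1}$ changes the squared distance to $\y$ by at most $2D^2/N$. Hence
\[
\|\x^{t+1}-\y\|^2\le\|\x^t-\y\|^2-2\eta\langle\g^t,\y-\x^t\rangle+2\eta^2G^2+\frac{2D^2}{N}.
\]
Summing over $t$ gives $\sum_t\langle\g^t,\y-\x^t\rangle\le5D^2/(2\eta)=\frac52DG\sqrt N$. Applying Lemma~\ref{lem:comparison} in each round completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Stationary points of the gradient can be arbitrarily bad for non-monotone DR-submodular functions, but on a box every stationary point of the truncated gradient is a $1/2$-approximation. Continuous greedy computes such a point, so the classical algorithm for monotone functions already attains the optimal non-monotone ratio there. The same inequality gives the ratio $4/9$ under down-closed convex constraints without any infeasible query.

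Two questions remain open. We do not know whether $4/9$ can be raised to the unrestricted threshold $\chi$ when all queries must be feasible. For the discrete greedy algorithm in random order, we have shown that the ratio is at most $17/35$, but we have not determined it.

\begin{thebibliography}{99}\small

\bibitem[Aggarwal and Du(2026)]{AD26}
V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

\bibitem[Aggarwal and Lu(2026a)]{AL26a}
V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

\bibitem[Aggarwal and Lu(2026b)]{AL26b}
V.~Aggarwal and Y.~Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.

\bibitem[Bian et~al.(2017a)]{Bian17a}
A.~A. Bian, B.~Mirzasoleiman, J.~M. Buhmann, and A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In \emph{AISTATS}, 2017.

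\bibitem[Bian et~al.(2017b)]{Bian17b}
A.~Bian, K.~Y. Levy, A.~Krause, and J.~M. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. In \emph{NIPS}, 2017.

\bibitem[Bian et~al.(2019)]{BBK19}
Y.~A. Bian, J.~M. Buhmann, and A.~Krause. Optimal continuous DR-submodular maximization and applications to provable mean field inference. In \emph{ICML}, 2019.

\bibitem[Buchbinder and Feldman(2019)]{BF19}
N.~Buchbinder and M.~Feldman. Constrained submodular maximization via a nonsymmetric technique. \emph{Mathematics of Operations Research}, 44(3), 2019.

\bibitem[Buchbinder and Feldman(2024)]{BF24}
N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024. arXiv:2311.01129.

\bibitem[Buchbinder et~al.(2015)]{BFNS15}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM Journal on Computing}, 44(5), 2015.

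\bibitem[Calinescu et~al.(2011)]{CCPV11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Chekuri et~al.(2014)]{CVZ14}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem[Chen et~al.(2023)]{CDYXG23}
S.~Chen, D.~Du, W.~Yang, D.~Xu, and S.~Gao. Continuous non-monotone DR-submodular maximization with down-closed convex constraint. arXiv:2307.09616, 2023.

\bibitem[Chen et~al.(2026)]{CGLSZ26}
S.~Chen, Y.~Gao, K.~Lin, X.~Sun, and J.~Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

\bibitem[Feige et~al.(2011)]{FMV11}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40(4), 2011.

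\bibitem[Feldman et~al.(2011)]{FNS11}
M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.

\bibitem[Hassani et~al.(2017)]{HSK17}
H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for submodular maximization. In \emph{NIPS}, 2017.

\bibitem[Jaggi(2013)]{Jag13}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Lov\'asz(1983)]{Lov83}
L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.

\bibitem[Niazadeh et~al.(2020)]{NRW20}
R.~Niazadeh, T.~Roughgarden, and J.~R. Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. \emph{Journal of Machine Learning Research}, 21, 2020.

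\bibitem[Oveis Gharan and Vondr\'ak(2011)]{OV11}
S.~Oveis Gharan and J.~Vondr\'ak. Submodular maximization by simulated annealing. In \emph{SODA}, 2011.

\bibitem[Pedramfar and Aggarwal(2024)]{PA24}
M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024.

\bibitem[Vondr\'ak(2013)]{Von13}
J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
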